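# Exact conditions for strong consistency of the moving window rule with weakly dependent functional data

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how fast the smoothing factor of the moving window classifier may decrease when the training data form a mixing process in a separable metric space. Assume the Besicovitch condition, and let $N_n$ bound the covering numbers at the scale of the window. If $\alpha(t)=O(t^{-\theta})$ with $\theta>0$, the rule is strongly consistent as soon as $\sum_n(N_n/n)^{1+\theta}<\infty$. Whenever this series diverges, strong consistency fails for some $\beta$-mixing process with the same rate. We obtain exact tests of the same kind for slower and faster rates, and under a local dependence condition with any exponent.

*Mathematics Subject Classification.* 62G08, 62H30, 60F15.

*Keywords and phrases.* Moving window rule, functional time series, strong mixing, covering number, strong consistency.

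## 1. Introduction

Curves recorded one after another, such as daily profiles of a physical quantity, are seldom independent. For a classifier based on local votes, dependence has a specific cost: one short episode may supply most of the votes in a small window. This paper measures that cost.

Let $(\mathcal F,\rho)$ be a separable metric space and let $Z_i=(X_i,Y_i)$, $i\in\mathbb Z$, be a strictly stationary process in $\mathcal F\times\{0,1\}$. Let $(X,Y)$ be distributed as $Z_0$ and independent of the process. Write $\mu$ for the law of $X$ and $\eta(x)=\mathbb P(Y=1\mid X=x)$. The Bayes rule $g^*=\mathbb 1_{\{\eta\ge1/2\}}$ has error probability $L^*$. Given a smoothing factor $h_n\to0$, $h_n>0$, the moving window rule is
$$g_n(x)=\begin{cases}1&\text{if }\sum_{i=1}^n(2Y_i-1)\mathbb 1_{\{X_i\in B_{x,h_n}\}}>0,\\0&\text{otherwise,}\end{cases}$$
where $B_{x,h}$ is the closed ball with center $x$ and radius $h$. The rule is *strongly consistent* if $L_n=\mathbb P(g_n(X)\ne Y\mid Z_1,\dots,Z_n)$ tends to $L^*$ almost surely.

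For independent data, see Devroye and Krzyżak [5] in $\mathbb R^d$, and Abraham, Biau and Cadre [1] and Forzani, Fraiman and Llop [7] in metric spaces. Mixing Euclidean data are treated in [8, 13]. For mixing functional data, the almost complete convergence results of [6, 11] use smoothness and conditions on joint ball probabilities. For instance, the recent paper [11] on local linear regression requires $\theta>3$ and $n\mu(B_{x,h_n})^2/\log n\to\infty$.

The closest result is Theorem 4.1 of Younso [15], extended to random fields in [16]. It assumes $\beta(t)=O(t^{-\theta})$ with $\theta>2$, a local dependence condition, and totally bounded sets $\mathcal F_{k_n}$ whose covering numbers $\mathcal N_n$ at radius $h_n/2$ satisfy, for some integers $p_n\to\infty$,
$$\sum_n\mu(\mathcal F_{k_n}^c)<\infty,\qquad\sum_n\mathcal N_np_n^{-\theta}<\infty,\qquad\frac{n}{p_n\mathcal N_n^2\log n}\to\infty.\tag{1.1}$$
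Its proof also uses the Besicovitch condition. If $\mathcal N_n\asymp n^\tau$, then (1.1) forces $\tau<(\theta-1)/(2\theta+1)$.

We show that $\alpha$-mixing with any $\theta>0$ allows every $\tau<\theta/(1+\theta)$, with no local dependence condition. With the local dependence condition of [15], covering numbers $o(n/\log\log n)$ are allowed. Both statements come from series tests, and each test is necessary as well as sufficient over the class of problems considered. We know of no earlier converse of this kind.

## 2. Mixing conditions and preliminaries

**Definition 2.1.** Let $\mathcal B=\sigma(Z_i,i\le0)$ and $\mathcal C_t=\sigma(Z_i,i\ge t)$. The mixing coefficients are
$$\alpha(t)=\sup_{B\in\mathcal B,\,C\in\mathcal C_t}|\mathbb P(B\cap C)-\mathbb P(B)\mathbb P(C)|,\qquad\beta(t)=\mathbb E\sup_{C\in\mathcal C_t}|\mathbb P(C\mid\mathcal B)-\mathbb P(C)|.$$

Recall that $2\alpha\le\beta$, and that $\beta(t)$ is the total variation distance between the joint law of past and future and the product of their laws. A process with $\alpha(t)\to0$ is ergodic.

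**Definition 2.2.** A *rate* is a nonincreasing function $a:[1,\infty)\to(0,\infty)$ tending to $0$. It is *slow* if $a(t)/a(2t)$ is bounded. It is *fast* if, for some integer $M$, $a(Mt)\le a(t)/\log^2a(t)$ for all large $t$. We put $\ell_j=\min\{t\in\mathbb N^*:a(t)\le2^{-j}\}$.

Polynomial and logarithmic rates are slow. The rates $\exp(-ct^\tau)$ and $\exp(-c(\log t)^{1+\tau})$, with $c,\tau>0$, are fast.

We use the maximal ergodic inequality [10] and the Kochen–Stone lemma [9].

**Lemma 2.3.** *If $(R_b)$ is stationary and nonnegative, then $\mathbb P(\exists B\ge1:\sum_{b=1}^BR_b>\lambda B)\le\mathbb ER_1/\lambda$ for all $\lambda>0$.*

**Lemma 2.4.** *If $\sum_j\mathbb P(G_j)=\infty$, then*
$$\mathbb P(G_j\text{ infinitely often})\ge\limsup_k\frac{(\sum_{j\le k}\mathbb P(G_j))^2}{\sum_{i,j\le k}\mathbb P(G_i\cap G_j)}.$$

The next lemma is a version of Rio's Fuk–Nagaev inequality [12, Chapter 6] that holds for all sample sizes at once. Its proof combines Rio's quantile coupling of blocks with Lemma 2.3.

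**Lemma 2.5.** *Let $(\xi_i)$ be a stationary $\{0,1\}$-valued process with $\mathbb E\xi_0\le p$ and strong mixing coefficients at most $\alpha(\cdot)$. Put $S_n=\sum_{i=1}^n(\xi_i-\mathbb E\xi_i)$. For an integer $t\ge1$ let*
$$\kappa=\frac1t\Big(1+\sum_{i=1}^{t-1}\min\{1,\alpha(i)/p\}\Big)\le1.$$
*Then, for $0<\epsilon\le1$ and $r>0$,*
$$\mathbb P\big(\exists n:|S_n|>2\epsilon pn+(2r+1)t\big)\le4\Big(1+\frac\epsilon\kappa\Big)^{-r}+\frac{2\alpha(t)}{\epsilon p}.\tag{2.1}$$

**Lemma 2.6.** *Suppose in addition that*
$$\mathbb P(\xi_0=\xi_i=1)\le Dp^{1+\gamma}\quad\text{for all }i\ge1.\tag{2.2}$$
*Let $w\le1/p$ be a positive integer. Let $Q'$ be the right side of (2.1), with $p$ and $\alpha(i)$ replaced throughout, including in $\kappa$, by $p'=wp$ and $\alpha'(i)=\alpha((i-1)w+1)$. Then*
$$\mathbb P\big(\exists n:|S_n|>4\epsilon pn+(2r+1)t+6\big)\le Q'+Dwp^\gamma/\epsilon.$$

## 3. Strong consistency in function space under mixing conditions

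Throughout, $(N_n)$ is nondecreasing and unbounded, with $1\le N_n\le n$. For $j\ge0$ put
$$n_j=\min\{n:N_n\ge2^j\},\qquad m_j=2^{-j}n_j\ge1.$$
Thus $m_j$ is the expected number of observations in a window of mass $2^{-j}$ at the time when $N_n$ reaches $2^j$.

**Assumption 3.1.** $\displaystyle\lim_{\delta\downarrow0}\limsup_{n\to\infty}\mu\{x:\mu(B_{x,h_n})<\delta/N_n\}=0$.

**Assumption 3.2** (Besicovitch condition). As $h\downarrow0$, $\mu(B_{x,h})^{-1}\int_{B_{x,h}}\eta\,d\mu\to\eta(x)$ in $\mu$-measure.

**Remark 3.3.** Let $\mathcal N(\epsilon,\mathcal G)$ be the least number of open balls of radius $\epsilon$, centered in $\mathcal F$, that cover $\mathcal G$. A ball of radius $h/2$ containing $x$ lies in $B_{x,h}$. Hence, as in [1],
$$\mu\{x:\mu(B_{x,h})<u\}\le\mu(\mathcal G^c)+u\,\mathcal N(h/2,\mathcal G).\tag{3.1}$$
So Assumption 3.1 holds if $\mu(\mathcal F_k)\to1$ and $\mathcal N(h_n/2,\mathcal F_k)=O(N_n)$ for each fixed $k$.

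**Theorem 3.4.** *Let Assumptions 3.1–3.2 hold and let $\alpha(t)=O(a(t))$. The moving window rule is strongly consistent if $a$ is slow and*
$$\sum_j2^ja(m_j)<\infty,\tag{A}$$
*or if $a$ is fast and*
$$\sum_j\exp(-Cm_j/\ell_j)<\infty\quad\text{for some }C>0.\tag{B}$$

To state the converse, call a *counterexample for $(a,N)$* a compact set $\mathcal K\subset(C[0,1],\|\cdot\|_\infty)$, a nonincreasing sequence $h_n\to0$ and a stationary process with $X_i\in\mathcal K$, such that
$$\eta\equiv\tfrac13,\qquad\mathcal N(h_n/2,\mathcal K)=O(N_n),\qquad\beta(t)=O(a(t)),\qquad\mathbb P\big(\limsup_nL_n\ge L^*+\tfrac1{36}\big)\ge\tfrac14.$$
A counterexample satisfies Assumptions 3.1–3.2.

**Theorem 3.5.** *If $a$ is slow and (A) fails, or if $a$ is fast and (B) fails, there is a counterexample for $(a,N)$.*

**Corollary 3.6.** *Let $\theta>0$. The rule is strongly consistent in every problem satisfying Assumptions 3.1–3.2 and $\alpha(t)=O(t^{-\theta})$ if and only if*
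$$\sum_n(N_n/n)^{1+\theta}<\infty.$$
*The same is true with $\beta$ in place of $\alpha$.*

**Remark 3.7.** By (3.1), condition (1.1) implies Assumption 3.1 with $N_n=\sqrt n$. The series then converges for every $\theta>1$. Thus Corollary 3.6 contains Theorem 4.1 of [15], read with the Besicovitch condition used in its proof.

## 4. Strong consistency under a local dependence condition

The following condition is imposed in [15] for all exponents in $(0,1]$. We fix one exponent.

**Assumption 4.1.** For a given $\gamma\in(0,1]$ and $\mu$-almost every $x$, there is $D_x<\infty$ such that
$$\mathbb P(X_0\in B_{x,h_n},\,X_i\in B_{x,h_n})\le D_x\,\mu(B_{x,h_n})^{1+\gamma}\quad\text{for all }n,i\ge1.$$

**Theorem 4.2.** *Let $a(t)=t^{-\theta}$ with $\theta>0$. If $\gamma\le1/(1+\theta)$, consider the condition*
$$\sum_ju_j<\infty,\qquad u_j=\big(2^{j(1-\gamma(1+\theta))}m_j^{-\theta}\big)^{1/(2+\theta)}.\tag{C}$$
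*If $\gamma>1/(1+\theta)$, consider instead*
$$\sum_j\exp(-cm_j)<\infty\quad\text{for every }c>0.\tag{D}$$
*If the relevant condition holds, then Assumptions 3.1, 3.2, 4.1 and $\alpha(t)=O(t^{-\theta})$ imply strong consistency. If it fails, there is a counterexample for $(a,N)$ satisfying Assumption 4.1, with one constant for all $x\in\mathcal K$.*

## 5. Smoothing factor selection and examples

Through Remark 3.3, the tests say how small $h_n$ may be taken. The table evaluates them on families of sequences indexed by $\lambda>0$.

| Rate $a(t)$ | Assumption 4.1 | Order of $N_n$ | The test holds exactly when |
|---|---|---|---|
| $(\log2t)^{-\theta}$ | not assumed | $(\log n)^\theta/(\log\log n)^\lambda$ | $\lambda>1$ |
| $t^{-\theta}$ | not assumed | $(n^\theta/\log^\lambda n)^{1/(1+\theta)}$ | $\lambda>1$ |
| $t^{-\theta}$ | $\gamma\le1/(1+\theta)$ | $(n^\theta/\log^\lambda n)^{1/((1-\gamma)(1+\theta))}$ | $\lambda>2+\theta$ |
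| $t^{-\theta}$ | $\gamma>1/(1+\theta)$ | $n/(\log\log n)^\lambda$ | $\lambda>1$ |
| $\exp(-t^\tau)$ | not assumed | $n/((\log n)^{1/\tau}(\log\log n)^\lambda)$ | $\lambda\ge1$ |

More generally, (D) holds if $N_n=o(n/\log\log n)$, because then $m_j/\log j\to\infty$.

For example, let $\theta=3$ and let the covering numbers be of order $n^\tau$. Condition (1.1) requires $\tau<2/7$. The exact range is $\tau<3/4$ without Assumption 4.1, and $\tau<1$ when that assumption holds with $\gamma\ge1/4$.

## 6. Proofs

The letters $C,c$ denote positive constants that do not depend on $j$ or $n$.

*Proof of Lemma 2.5.* Let $U_b=\sum_{(b-1)t<i\le bt}(\xi_i-\mathbb E\xi_i)$, with distribution function $F$. Let $F_b$ be its conditional distribution function given $(\xi_i)_{i\le(b-2)t}$, chosen as the same function of the shifted past for every $b$. Take i.i.d. uniform variables $\delta_b$, independent of the process, and put
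$$V_b=F_b(U_b-)+\delta_b\big(F_b(U_b)-F_b(U_b-)\big),\qquad U_b^*=F^{-1}(V_b).$$
Given $(\xi_i)_{i\le(b-2)t}$ and $(\delta_l)_{l\le b-2}$, the variable $V_b$ is uniform, and $U_b=F_b^{-1}(V_b)$ almost surely. So the $U_b^*$ of each parity are i.i.d. with law $F$.

The sequence $|U_b-U_b^*|$ is stationary. Since $U_b$ lies in a fixed interval of length $t$,
$$\mathbb E|U_b-U_b^*|=\int\mathbb E|F_b(u)-F(u)|\,du\le2t\alpha(t).$$
By Lemma 2.3, $\sum_{b=1}^B|U_b-U_b^*|\le\epsilon ptB$ for all $B$, outside an event of probability at most $2\alpha(t)/(\epsilon p)$.

Next, $|\mathrm{cov}(\xi_0,\xi_i)|\le\min\{p,\alpha(i)\}$ gives $\mathrm{var}(U_b)\le2t^2p\kappa$. Let $y=\log(1+\epsilon/\kappa)$. As $|U_b|\le t$ and $2(e^y-1-y)\le y(e^y-1)$,
$$\mathbb Ee^{\pm yU_b^*/t}\le\exp\big(2p\kappa(e^y-1-y)\big)\le e^{\epsilon py}.$$
For each sign and each parity, the products of the variables $\exp(y(\pm U_b^*/t-\epsilon p))$ therefore form a nonnegative supermartingale. It ever exceeds $e^{yr}$ with probability at most $e^{-yr}$. Outside these four events, $|\sum_{b=1}^BU_b^*|\le\epsilon ptB+2rt$ for all $B$. Take $B=\lfloor n/t\rfloor$ and bound the incomplete block by $t$. □

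*Proof of Lemma 2.6.* Put $W_b=\sum_{(b-1)w<i\le bw}\xi_i$, $\xi_b'=\mathbb 1_{\{W_b\ge1\}}$ and $R_b=W_b-\xi_b'$. Lemma 2.5 applies to $(\xi_b')$ with $p'$ and $\alpha'$. Denote its centered sums by $S_B'$.

Since $0\le R_b\le W_b(W_b-1)$, we have $\mathbb ER_1\le Dw^2p^{1+\gamma}$. We may assume $Dwp^\gamma\le\epsilon$, so $\mathbb ER_1\le\epsilon wp$. By Lemma 2.3, $\sum_{b=1}^BR_b\le\epsilon wpB$ for all $B$, except with probability at most $Dwp^\gamma/\epsilon$. For $B=\lceil n/w\rceil$,
$$|S_n|\le|S_B'|+1+wp+\sum_{b=1}^BR_b+B\,\mathbb ER_1.$$
The result follows from $wB\le n+w$ and $wp\le1$. □

*Proof of Theorem 3.4 and of sufficiency in Theorem 4.2.* We name the four cases after their conditions. In each of them $m_j\to\infty$.

**Step 1: sets of a given mass.** Fix $\epsilon\in(0,1]$ and $K>0$, with $K$ sufficiently large in case (B). Put $p_j=K2^{-j}$. Consider any process $\xi_i=\mathbb 1_E(Z_i)$ with mean at most $p_j$. In cases (C) and (D), assume also (2.2) with $p=p_j$ and a fixed $D$. We claim that
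$$\mathbb P(\exists n\ge n_j:|S_n|>5\epsilon p_jn)\le Q_j,\qquad\sum_{j\ge0}Q_j<\infty,\tag{6.1}$$
with $Q_j$ independent of $E$. Only large $j$ matter. Since $p_jn\ge Km_j$ for $n\ge n_j$, we may use Lemma 2.5 or 2.6 with any $r,t$ such that $(2r+1)t+6\le\epsilon Km_j$. All choices below satisfy this for large $j$.

We first make an observation about (2.1). Suppose that $d>0$, $u\le1$, $t\geq2$, and
$$t^{-d}\le Cu,\qquad\alpha(i)/p\le C(t/i)^du\quad(2\le i\le t).\tag{6.2}$$
Splitting the sum defining $\kappa$ at $i=tu^{1/(d+1)}$ gives $\kappa\le Cu^{1/(d+1)}$. With $r=d+1$, the right side of (2.1) is then at most $Cu$.

*Case (A).* There is $d>0$ with $a(s)\le C(t/s)^da(t)$ for $1\le s\le t$. Take $r=d+1$ and $t=\lfloor\epsilon Km_j/(2d+4)\rfloor$. Then $a(t)\asymp a(m_j)$ and $t^{-d}\le Ca(t)$. So (6.2) holds with $u=2^ja(m_j)$, and we can take $Q_j=C2^ja(m_j)$.

*Case (B).* Here $m_j/\ell_j\to\infty$. Take $t=M\ell_j$ and $r=\epsilon Km_j/(3t)$. Since $u/\log^2u$ increases on $(0,1)$, we have $a(t)\le C2^{-j}j^{-2}$. Using $\kappa\le1$, we can take
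$$Q_j=4\exp\Big(-\frac{\epsilon K\log(1+\epsilon)}{3M}\cdot\frac{m_j}{\ell_j}\Big)+Cj^{-2},$$
which is summable for large $K$.

*Case (C).* Use Lemma 2.6 with $w=\lceil u_j2^{j\gamma}\rceil$, and with $r,t$ as in case (A) for $d=\theta$. We have $wp_j\to0$ and $t^{-\theta}\le Cu_j^{2+\theta}\le Cu_j$. For $2\le i\le t$,
$$\alpha'(i)/p'\le C(t/i)^\theta\,2^jm_j^{-\theta}w^{-1-\theta}\le C(t/i)^\theta u_j.$$
By the observation, $Q'\le Cu_j$. So we can take $Q_j=C(u_j+2^{-j\gamma})$.

*Case (D).* Choose $1/(1+\theta)<\lambda<\gamma$. Lemma 2.6 with $w=\lceil2^{j\lambda}\rceil$, $t=2$ and $r=\epsilon Km_j/5$ gives
$$Q_j=4e^{-cm_j}+C2^{j(1-\lambda(1+\theta))}+C2^{j(\lambda-\gamma)}.$$
This proves (6.1).

**Step 2: nested sets.** Put
$$\Delta_n(A)=\frac1n\sum_{i=1}^n(2Y_i-1)\mathbb 1_A(X_i)-\int_A(2\eta-1)\,d\mu.$$
Let $(A_n)$ be Borel sets, totally ordered by inclusion. In cases (C) and (D), suppose that $\mathbb P(X_0,X_i\in A_n)\le D\mu(A_n)^{1+\gamma}$ for all $n,i\ge1$. We show that almost surely, for all large $n$,
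$$\mu(A_n)\ge K/N_n\quad\Longrightarrow\quad|\Delta_n(A_n)|\le24\epsilon\,\mu(A_n).\tag{6.3}$$
This is an analogue of the ratio limit theorems for empirical distribution functions [14], and we prove it by bracketing.

For $j\in\mathbb Z$, split $(p_j/2,p_j]$ into $\lceil1/\epsilon\rceil$ intervals of length at most $\epsilon p_j$. For each interval $I$ containing some $\mu(A_n)$, let $A^-$ and $A^+$ be the intersection and the union of the $A_n$ with mass in $I$. These are monotone limits of such sets. Hence $\mu(A^+)\le p_j$ and $\mu(A^+\setminus A^-)\le\epsilon p_j$, and Step 1 applies, for $j\ge0$, to the four sets $E=A^\pm\times\{y\}$.

By the Borel–Cantelli lemma, almost surely there is $j_0\ge0$ such that all these sums satisfy $|S_n|\le5\epsilon p_jn$ for $j\ge j_0$ and $n\ge n_j$. Only finitely many brackets have $j<j_0$. For them the same bound holds for large $n$, by the ergodic theorem.

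Now let $n$ be large, with $\mu(A_n)\ge K/N_n$ and $\mu(A_n)\in(p_j/2,p_j]$. Then $N_n\ge2^j$, so $n\ge n_j$ if $j\ge j_0$. Since $A^-\subset A_n\subset A^+$, the frequency of $A_n\times\{y\}$ is within $6\epsilon p_j$ of its mean for $y=0,1$. This gives (6.3).

**Step 3: the error probability.** Fix $\delta>0$ and let
$$\Gamma_n^\pm=\{x:\mu(B_{x,h_n})\ge\delta/N_n,\ \pm\Delta_n(B_{x,h_n})>24\epsilon\,\mu(B_{x,h_n})\}.$$
We claim that $\mu(\Gamma_n^\pm)\to0$ almost surely. In cases (A), (C) and (D), apply (6.3) with $K=\delta$ and $A_n=B_{x,h_n}$. Then use Fubini's theorem and dominated convergence.

In case (B), take $K$ as in Step 1 and an integer $k\ge K/\delta$. If $x$ is an atom, then $\mu(B_{x,h_n})\ge K/N_n$ eventually, so the same argument handles the atomic part of $\mu$. Let $\mu_c$ be the diffuse part. For distinct $x_1,\dots,x_k$, put $A_n=\bigcup_sB_{x_s,h_n}$. These sets are totally ordered, and the union is disjoint for large $n$. For such $n$, if all the $x_s$ lie in $\Gamma_n^+$, then (6.3) is violated. Almost surely this happens only finitely often. Integrating over $(x_1,\dots,x_k)$ gives $\mu_c(\Gamma_n^+)^k\to0$ almost surely. The same holds for $\Gamma_n^-$, and the claim follows.

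Suppose that $x\notin\Gamma_n^+\cup\Gamma_n^-$, that $\mu(B_{x,h_n})\ge\delta/N_n$, and that the average of $\eta$ over $B_{x,h_n}$ is within $\epsilon$ of $\eta(x)$. Then the vote at $x$, divided by $n\mu(B_{x,h_n})$, is within $26\epsilon$ of $2\eta(x)-1$. The standard identity $L_n-L^*=\int|2\eta-1|\mathbb 1_{\{g_n\ne g^*\}}d\mu$ (see [4, Chapter 2]) and Assumption 3.2 give, almost surely,
$$\limsup_n(L_n-L^*)\le26\epsilon+\limsup_n\mu\{x:\mu(B_{x,h_n})<\delta/N_n\}.$$
Let $\epsilon,\delta\to0$ along a sequence and use Assumption 3.1. □

*Proof of Theorem 3.5 and of necessity in Theorem 4.2.* The support will be a Cantor set together with isolated points, called hubs, each lying in many windows. This is in the spirit of Preiss's counterexample to the density theorem, as used in [3]. The process visits the hubs in rare bursts. Rare long excursions are a classical device for testing mixing conditions; compare [2].

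**Step 1: choice of levels.** Let $J_0=\{j:n_j<n_{j+1}\}$, an infinite set. If $j\notin J_0$, then $m_j=2m_{j+1}$. The $j$th term of (A) or (C) is then at most a fixed fraction, less than one, of the next term. In (B) and (D) it is at most the square of the next term. Hence each divergent series still diverges over $J_0$. We shall use a set of levels $J\subset J_0$.

Fix $\delta\in(0,1/4]$, with $\delta(2+\theta)<1-\gamma$ in case (C) and $\delta(1+\theta)<1$ in case (D). Let $(s_j)_{j\ge0}$ be a nondecreasing sequence taking each value $0,1,2,\dots$ at least $1/\delta$ times. With $H_j=2^{s_j}$,
$$H_j\le2^{\delta j},\qquad H_j/H_i\le2^{1+\delta(j-i)}\quad(i\le j).\tag{6.4}$$
The sequence will be selected in Step 6 by the following *slow choice*. If $f_j(H)\ge0$ and $\sum_jf_j(H)=\infty$ for every fixed $H$, we can arrange that $\sum_jf_j(H_j)=\infty$. It suffices to keep each value of $s_j$ until the corresponding terms add up to at least $1$.

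**Step 2: the compact set.** There is a strictly decreasing sequence $\sigma_j\to0$ such that
$$\sigma_{s_j+1}\le2\sigma_{j+1}\quad\text{for all }j\geq0.\tag{6.5}$$
Indeed, choose $0=k_0<k_1<\cdots$ so that $s_j\ge k_{l-1}$ whenever $j+1\ge k_l$, set $\sigma_{k_l}=2^{-l/2}$, and interpolate linearly. Pick $r_j\in(\sigma_{j+1},\sigma_j)$ and set $h_n=r_{\lfloor\log_2N_n\rfloor}$. Then $h_{n_j}=r_j$ for $j\in J_0$.

We work in $c_0\times c_0$ with the supremum norm. It embeds isometrically in $C[0,1]$ through tent functions with disjoint supports. Let $(e_i)_{i\ge0}$ be the unit vectors of the second factor. For a finite or infinite sequence of signs $v$, put $\phi(v)=(v_l\sigma_l/2)_{l\ge1}$, completed by zeros. Let $\mathcal K$ consist of

- the *Cantor points* $(\phi(x),0)$, $x\in\{\pm1\}^{\mathbb N^*}$;
- for each level $i\ge0$, the $H_i$ *hubs* $z_{i,v}=(\phi(v),r_ie_i)$, $v\in\{\pm1\}^{s_i}$.

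This set is compact, since $s_i\to\infty$ and $r_i\to0$.

Two points with opposite signs at a position $l\le j$ are more than $r_j$ apart. By (6.5), $\sigma_{s_i+1}/2<r_i$. Hence, for a Cantor point $x$, the set $B_{x,r_j}\cap\mathcal K$ consists of the Cantor points sharing its first $j$ signs, and of the hubs of levels $i\ge j$ sharing its first $\min(j,s_i)$ signs.

Let $\nu$ be the uniform probability on the Cantor points. Let $\omega$ be $\nu$ plus a mass $2^{-i}$ at each hub of level $i$. Then $1\le\omega(\mathcal K)\le5$, and for Cantor points $x$,
$$\omega(B_{x,r_j})\le2^{-j}+\sum_{i\ge j}2^{-i}(1+2^{s_i-j})\le7\cdot2^{-j}.\tag{6.6}$$

We also need the following fact about balls $B$ of radius $r_j$ centered in $\mathcal K$:
$$\text{if $B$ contains two hubs of level $l$, then }\omega(B)\ge1/H_l.\tag{6.7}$$
If the center is a hub of level $i<j$, then $B$ contains no other point of $\mathcal K$. Otherwise put $e=j$ for a Cantor center, and $e=\min(j,s_i)$ for a hub of level $i\ge j$. The ball contains all Cantor points sharing the first $e$ signs of its center, so $\omega(B)\ge2^{-e}$. Two hubs of level $l$ in $B$ cannot differ in the first $e$ positions. So $s_l>e$, which proves (6.7).

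Finally, every point of $\mathcal K$ other than a hub of level at most $j$ is at distance less than $r_j/2$ from a point $(\phi(v),\frac12\sum_{i>j}r_ie_i)$, where $v$ has length at most $j$. Therefore $\mathcal N(r_j/2,\mathcal K)\le2^{j+2}$ and $\mathcal N(h_n/2,\mathcal K)\le4N_n$.

**Step 3: the process.** For $j\in J$ we shall choose $q_j>0$, $d_j\in(0,1]$ and an integer $b_j\ge1$. Put $T_j=b_jH_j$ and $\pi_j=q_jT_j$. We require
$$q_jb_jd_j\le2^{-j},\qquad\sum_{j\in J}\pi_jH_j^2\le\frac1{16},\qquad\sum_{j\in J:\,T_j>t}\pi_j=O(a(t)).\tag{6.8}$$
In cases (C) and (D) we also require
$$q_j(b_j-1)d_j^2\le2^{-j(1+\gamma)}.\tag{6.9}$$

All the following random choices are independent. At each integer time, a Poisson number of *bursts* of level $j$ starts, with mean $q_j$. A burst has one label, equal to $1$ with probability $1/3$. It occupies $T_j$ consecutive times, divided into $b_j$ slots of length $H_j$. Each slot is *active* with probability $d_j$. An active slot proposes the $H_j$ hubs of level $j$, one per time in a fixed order, with the label of the burst.

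Each time $i$ also has a background pair with law $(\omega/\omega(\mathcal K))\otimes\mathrm{Bernoulli}(1/3)$. If exactly one burst makes a proposal at time $i$, let $Z_i$ be that proposal. Otherwise let $Z_i$ be the background pair.

The process is stationary. Labels play no part in determining $X_i$, so $\eta\equiv1/3$. A given time is occupied by some burst with probability at most $1/16$. The mean number of proposals of a given hub of level $j$ at that time is $q_jb_jd_j\le2^{-j}$. Thus
$$\omega/6\le\mu\le2\omega.\tag{6.10}$$

Rebuild $(Z_i)_{i\ge t}$ after deleting the bursts that start at times $\le0$. The new sequence is independent of $(Z_i)_{i\le0}$. It equals the old one unless a deleted burst occupies time $t$. Hence $\beta(t)\le2\sum_{T_j>t}\pi_j=O(a(t))$.

**Step 4: local dependence.** Assume (6.9). Let $B$ be a ball of radius $h_n$ centered in $\mathcal K$, and let $i\ge1$. We bound $\mathbb P(X_0,X_i\in B)$ by the mean number of pairs of proposals in $B$ at times $0$ and $i$, counting background pairs as proposals.

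Pairs not coming from a single burst contribute at most $(2\omega(B))^2$, by independence and the formula for Poisson factorial moments. Now consider pairs from one burst of level $j$.

- If $B$ contains exactly one hub of level $j$, two slots must be active, and the contribution is at most $q_j(b_j-1)d_j^2$. By (6.9), the sum over these levels is at most $\omega(B)^{1+\gamma}$.
- If $B$ contains several, the contribution is at most $\pi_j\le\pi_jH_j^2\omega(B)^2$, by (6.7).

By (6.8) and (6.10), the total is at most $C\mu(B)^{1+\gamma}$.

**Step 5: failure of the rule.** Let $\mathcal P_j$ be the family of bursts of level $j$ with label $1$, with their active slots. By Poisson thinning, it is independent of all the other ingredients. Let $\Lambda=224$. Let $E_j$ be the event that the bursts of $\mathcal P_j$ meeting $[1,n_j]$ lie inside it, are pairwise disjoint, and have at least $\Lambda m_j$ active slots in total. The events $E_j$ are independent. Suppose that
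$$\sum_{j\in J}\mathbb P(E_j)=\infty.\tag{6.11}$$

Fix a Cantor point $x$ and condition on $\mathcal P_j$, on the event $E_j$. The hub of level $j$ in $B_{x,r_j}$ is proposed with label $1$ at no fewer than $224m_j$ distinct times. Each proposal is cancelled by another burst with probability at most $1/16$. By Markov's inequality, at least $112m_j$ of them survive with probability at least $7/8$.

By (6.6), the number of label-$0$ proposals in $B_{x,r_j}$ during $[1,n_j]$, background included, has mean at most $14m_j$. It is smaller than $112m_j$ with probability at least $7/8$. Hence $\mathbb P(g_{n_j}(x)=1\mid E_j)\ge3/4$.

Put $G_j=E_j\cap\{\nu(g_{n_j}=1)\ge1/2\}$. Integrating in $x$ and using Markov's inequality gives $\mathbb P(G_j)\ge\mathbb P(E_j)/2$. For $i\ne j$ it follows that
$$\mathbb P(G_i\cap G_j)\le\mathbb P(E_i)\mathbb P(E_j)\le4\mathbb P(G_i)\mathbb P(G_j).$$
By Lemma 2.4, infinitely many $G_j$ occur with probability at least $1/4$. On $G_j$, (6.10) gives $L_{n_j}-L^*=\frac13\mu(g_{n_j}=1)\ge1/36$.

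**Step 6: the parameters.** It remains to obtain (6.8), (6.11) and, where needed, (6.9). In the middle condition of (6.8), convergence is enough, since finitely many levels can be removed from $J$.

There are $\binom{n_j-kT_j+k}{k}$ ways to place $k$ disjoint intervals of length $T_j$ in $[1,n_j]$. Suppose that $kT_j\le n_j/2$. Then the probability that exactly $k$ bursts of $\mathcal P_j$ meet $[1,n_j]$, all inside it and disjoint, is at least
$$e^{-q_jn_j}\Big(\frac{q_jn_j}{6k}\Big)^k.\tag{6.12}$$
In each case below, (6.4) gives $kT_j=o(n_j)$.

In cases (A) and (C) we shall have $\pi_j\le Ca(T_j)$ and $\pi_j\to0$. We then *thin* $J$ as follows. Among the levels whose $\pi_j$ lie in the same interval $(2^{-l-1},2^{-l}]$, we keep only the largest level. After thinning,
$$\sum_{T_j>t}\pi_j\le\sum_{\pi_j\le Ca(t)}\pi_j\le4Ca(t),$$
which is the last condition of (6.8).

*Case (A).* Take
$$d_j=1,\qquad b_j=\lceil\Lambda m_j\rceil,\qquad\pi_j=\min\{2^{-j},a(T_j)\}.$$
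The first two conditions of (6.8) follow from $\pi_j\le2^{-j}$ and (6.4). We have $q_jn_j\asymp2^j\pi_j/H_j\le1$, so (6.12) with $k=1$ gives
$$\mathbb P(E_j)\ge c\,2^j\pi_j/H_j.$$
If $H_j$ were constant, then $a(T_j)\asymp a(m_j)$ because $a$ is slow, and these bounds would have infinite sum over $J_0$. Make the slow choice. By (6.4), the sum of the bounds over a thinning class is at most a constant times the bound at its largest level. So thinning preserves (6.11).

*Case (B).* Since $\ell_j\uparrow\infty$, the slow choice can be made with $H_j\le\ell_j$. Take
$$d_j=1,\qquad b_j=\lfloor\min\{\ell_j/H_j,m_j\}\rfloor,\qquad\pi_j=2^{-j}.$$
For an integer $t<T_j\le\ell_j$ we have $2^{-j}<a(t)$, and (6.8) follows. Use (6.12) with $k=\lceil\Lambda m_j/b_j\rceil$. Since $q_jn_j=m_j/(b_jH_j)$ and $1\le m_j/b_j\le2+2H_jm_j/\ell_j$,
$$\mathbb P(E_j)\ge\exp\big(-C(1+H_jm_j/\ell_j)\log(2H_j)\big),$$
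with $C$ absolute. For constant $H_j$ the sum diverges, because (B) fails. The slow choice gives (6.11).

*Case (C).* Put $v_j=\min(1,u_j)$ and remove from $J_0$ the levels with $v_j<2^{-j\gamma}$. The sum of the remaining $v_j$ is infinite. Take
$$d_j=2^{-j\gamma}/v_j,\qquad b_j=\lceil2\Lambda m_j/d_j\rceil,\qquad\pi_j=v_j^2\,2^{-j(1-\gamma)}H_j^{-\theta}.$$
Then $q_jb_jd_j=v_j2^{-j}H_j^{-1-\theta}$. This gives the first condition of (6.8), and also (6.9). The second condition follows from $2\delta<1-\gamma$. Moreover $T_j\le CH_jm_jv_j2^{j\gamma}$, so
$$\pi_jT_j^\theta\le C(v_j/u_j)^{2+\theta}\le C,$$
that is, $\pi_j\le Ca(T_j)$.

By Chebyshev's inequality, a burst has at least $\Lambda m_j$ active slots with probability at least $1/2$. As $q_jn_j\asymp v_jH_j^{-1-\theta}$, (6.12) with $k=1$ gives
$$\mathbb P(E_j)\ge c\,v_jH_j^{-1-\theta}=c\,\pi_j^{1/2}\,2^{j(1-\gamma)/2}H_j^{-1-\theta/2}.$$
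The slow choice makes the sum infinite. By (6.4) and $\delta(2+\theta)<1-\gamma$, the sum over a thinning class is again at most a constant times its last term. So thinning preserves (6.11).

*Case (D).* Take $b_j=d_j=1$ and $q_j=2^{-j}$, with any sequence $(s_j)$ as in Step 1. Then (6.9) is trivial. Condition (6.8) holds because $\sum_j2^{-j}H_j^3<\infty$ and
$$\sum_{H_j>t}2^{-j}H_j\le t^{-\theta}\sum_j2^{-j}H_j^{1+\theta}\le Ct^{-\theta}.$$
With $k=\lceil\Lambda m_j\rceil$, (6.12) gives $\mathbb P(E_j)\ge e^{-C_0m_j}$ for an absolute constant $C_0$.

By hypothesis, $\sum_je^{-cm_j}=\infty$ for some $c>0$. Before starting the construction, replace $N_n$ by $\min(2^lN_n,n)$, where $C_02^{-l}\le c$. This does not affect the requirement $\mathcal N(h_n/2,\mathcal K)=O(N_n)$. For $j\ge l$ it replaces $m_j$ by $\max(2^{-l}m_{j-l},1)$. For the new sequence, $\sum_je^{-C_0m_j}=\infty$, and (6.11) follows from Step 1. □

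*Proof of Corollary 3.6.* For $a(t)=t^{-\theta}$, the series in (A) is
$$\sum_j2^{j(1+\theta)}n_j^{-\theta}\asymp\sum_j2^{j(1+\theta)}\sum_{n\ge n_j}n^{-1-\theta}=\sum_nn^{-1-\theta}\sum_{j:\,2^j\le N_n}2^{j(1+\theta)}\asymp\sum_n\Big(\frac{N_n}n\Big)^{1+\theta}.$$
Apply Theorems 3.4 and 3.5, and use $2\alpha\le\beta$. □

## 7. Conclusion

For slow and fast mixing rates, and for polynomial rates under local dependence, we have found exactly which growth of the covering numbers guarantees strong consistency of the moving window rule. The answer is the same for $\alpha$-mixing and for $\beta$-mixing. Necessity refers to the whole class of problems: a particular distribution, or a particular space such as $\mathbb R^d$, may allow smaller windows. We have not obtained an exact test for rates that are neither slow nor fast.
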